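# A Perturbation Approach to Optimal Depth Compression for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds measure a graph convolutional network (GCN) against the scale $\Lambda=B\prod_k\|W_k\|_2$, where $B$ bounds the node features. We determine how much of the network's depth is visible at this scale. Every $l$-layer ReLU GCN agrees up to $\epsilon\Lambda$, on all undirected graphs at once, with an explicit spectral network that has only $O_\epsilon(\sqrt{\log l})$ filtering layers. The exponent $1/2$ is optimal, even against arbitrary filters and nonlinearities. No assumption is made on degree, size, spectral gap or width.

As a consequence, at a fixed normalized margin, GCNs can be evaluated and PAC-learned from $l^{1+o(1)}$ sampled nodes per graph, up to a logarithmic confidence factor. Earlier guarantees were exponential in $l$, and evaluation requires $\Omega(l)$ nodes. We also show that GCNs and message passing GNNs have effective radius $O(\sqrt{l\log(1/\epsilon)})$. The main ingredient is a perturbation analysis in which the order of the operations is perturbed instead of the weights.

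## 1 Introduction

Graph neural networks (GNNs) alternate between propagating information along edges and transforming it at the nodes. Architectures differ widely in how often they alternate. A GCN (Kipf & Welling, 2017) does so at every layer. Spectral networks (Defferrard et al., 2016; Liao et al., 2019) use a few long-range filters, and decoupled models (Wu et al., 2019; Gasteiger et al., 2019) consult the graph once.

Early generalization bounds charged for every alternation. With maximum degree $d-1$, the bounds of Garg et al. (2020) and Liao, Urtasun & Zemel (2021) contain a factor $d^{\Theta(l)}$, which reflects the size of the computation tree. Liao et al. (2021) observe that a multi-layer perceptron (MLP) is a GCN on a graph without edges, and ask what the edges add. They also ask whether compression (Arora et al., 2018) helps for GNNs. Ju et al. (2023) later removed the degree from the bound on the number of training *graphs* for GCNs. The known bounds on the number of *nodes* that must be read in each graph remained exponential in depth. How many times does a deep GCN really need to consult its graph?

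We show that the answer is $(\log l)^{1/2+o(1)}$. Theorem 3.3 compresses every GCN into a spectral network with $O(\sqrt{\log l})$ filtering layers, built from the original weights. Theorem 3.4 gives a GCN that separates two graphs with constant margin, although every spectral network with slightly fewer layers treats them identically.

The method also determines the effective radius of a GCN (Theorem 3.5) and the exponent of its query complexity (Theorem 3.6). Combined with PAC-Bayes analysis, it gives a learner that sees almost linearly many nodes per graph and attains the generalization bound of an MLP (Theorem 3.7).

Two ideas give the upper bound. First, a nonlinearity at layer $k$ can be moved past $\epsilon^2k$ propagation steps. The *squares* of the resulting errors add up, and their sum is controlled by the energy that the network dissipates. This leaves $O(\log l)$ stages. Second, any $N$ such stages can be solved simultaneously in $O(\sqrt N)$ rounds, each of which runs the MLP once and filters once.

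Section 2 fixes the setting. Section 3 states the results and compares them with earlier work, and Section 4 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Analysis Setup

We consider $K$-class graph classification. A sample $(A,X,y)$ consists of a simple undirected graph on $n$ nodes, node features with $|X_v|_2\le B$, and a label. Let $\tilde A=A+I$, with diagonal matrix of row sums $D$, and put
$$\tilde L=D^{-1/2}\tilde AD^{-1/2},\qquad P=D^{-1}\tilde A .$$
The matrix $\tilde L$ is symmetric and $\|\tilde L\|_2\le1$.

A *signal* $Y$ is a matrix with one row $Y_v$ per node. Its norm is $\|Y\|=\|Y\|_F/\sqrt n$. A *row map* applies a function to each row, the same function for all rows unless stated otherwise. The margin loss is
$$L_{\mathcal D,\gamma}(f)=\mathbb P_{\mathcal D}\Big(f(X,A)[y]\le\gamma+\max_{j\ne y}f(X,A)[j]\Big).$$
Throughout, $l\ge2$ and $0<\epsilon\le1/2$, and $O(\cdot)$ hides absolute constants unless $\epsilon$ is said to be fixed.

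### 2.2 Graph Neural Networks (GNNs)

**GCNs.** Let $\psi_k(a)=\mathrm{ReLU}(aW_k)$. The model is
$$H_0=X,\qquad H_k=\psi_k(\tilde LH_{k-1})\quad(1\le k<l),\qquad f_w=\tfrac1n\mathbf 1_nH_{l-1}W_l .$$
Its *scale* is $\Lambda=B\prod_{k=1}^l\|W_k\|_2$. Since ReLU is positively homogeneous, we may assume $\|W_k\|_2=1$ when proving approximation bounds.

**Message passing GNNs (MPGNNs).** As in Liao et al. (2021), $H_0=0$ and
$$H_k=\phi\big(XW_1+\rho(A\,g(H_{k-1}))W_2\big),$$
with the same readout. The row maps $\phi,\rho,g$ fix $0$ and have Lipschitz constants $C_\phi,C_\rho,C_g$. For this model only, degrees are at most $d-1$. With $\mathcal C=C_\phi C_\rho C_g\|W_2\|_2$, the scale is their output bound
$$\Lambda=BC_\phi\|W_1\|_2\|W_l\|_2\sum_{k=0}^{l-2}(d\mathcal C)^k .$$

**Spectral GNNs.** A spectral GNN with $t$ filtering layers computes
$$Y^{(0)}=\Theta_0(X),\qquad Y^{(i)}=\Theta_i(\mathcal L_iY^{(i-1)})\quad(1\le i\le t)$$
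and returns the mean row of $Y^{(t)}$. The $\Theta_i$ are arbitrary row maps. The operator $\mathcal L_i$ multiplies each column by its own filter $\chi(\tilde L)$, with $\chi:[-1,1]\to\mathbb R$ arbitrary. Neither the maps nor the functions $\chi$ depend on the input.

### 2.3 Background of PAC-Bayes Analysis

We use the following form of the PAC-Bayes theorem. It is proved in the appendix of Liao et al. (2021), by an argument that uses only the boundedness of the loss.

**Theorem 2.1** (McAllester, 2003). *Fix a loss with values in $[0,1]$ and a prior $P_0$. With probability at least $1-\delta$ over an i.i.d. sample $S$ of size $m\ge2$, every posterior $Q$ satisfies*
$$\mathbb E_QL_{\mathcal D}\le\mathbb E_QL_S+\sqrt{\frac{D_{\rm KL}(Q\|P_0)+\log(2m/\delta)}{2(m-1)}} .$$

## 3 Compression and Generalization Bounds

### 3.1 Compression Bounds of GCNs

Choose $k_0\in\{\lceil\epsilon^{-2}\rceil,\lceil\epsilon^{-2}\rceil+1\}$ so that $l-1-k_0$ is even. If $k_0\ge l-1$, no compression is needed. Otherwise define
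$$s_i=\min\big(2\lfloor\epsilon^2k_{i-1}\rfloor,\ l-1-k_{i-1}\big),\qquad k_i=k_{i-1}+s_i ,$$
until $k_N=l-1$. All $s_i$ are even. Also $k_i\ge(1+\epsilon^2)k_{i-1}$ for $i<N$, so $N=O(\epsilon^{-2}\log l)$. Within each block, we perform all the propagation first:
$$\hat H_{k_0}=H_{k_0},\qquad\hat H_{k_i}=\psi_{k_i}\circ\cdots\circ\psi_{k_{i-1}+1}\big(\tilde L^{s_i}\hat H_{k_{i-1}}\big).\tag{1}$$

**Lemma 3.1** (GCN Perturbation Bound). *If all $\|W_k\|_2\le1$, then $\|\hat H_{l-1}-H_{l-1}\|\le\epsilon B$ on every input.*

The proof bounds the increase of the squared error in a block by the block's length times the drop of a Dirichlet energy. The next lemma runs the remaining stages in parallel.

**Lemma 3.2** (Fast-Forwarding). *Let $Y_k=\Psi_k(S_kY_{k-1})$ for $1\le k\le N$, with rows indexed by any finite set. Suppose that $S_k$ is symmetric with $0\preceq S_k\preceq I$, and that $\Psi_k$ is a 1-Lipschitz row map, which may vary from row to row. Put*
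$$R=\|Y_0\|+\sum_k\|\Psi_k(0)\|,\qquad\ell=\log\frac2\epsilon,\qquad q=1+\Big\lceil\sqrt{N/\ell}\Big\rceil,\qquad V_k=\sum_{j\ge1}\frac1q\Big(1-\frac1q\Big)^{j-1}S_k^j .$$
*Then $Y_N$ can be computed from $Y_0$ within error $\epsilon R$ using row maps and $O(\sqrt{N\ell}+\ell)$ rounds. A round multiplies $N$ signals in parallel, the $k$-th by $2V_k-I$. The row maps do not depend on the $S_k$.*

Together the lemmas give the main upper bound. Write
$$t(l,\epsilon)=\epsilon^{-1}\sqrt{\log l\,\log(2/\epsilon)}+\epsilon^{-2}.$$

**Theorem 3.3** (GCN Compression Bound). *For every $l$-layer GCN $f_w$ there is a spectral GNN $\hat f$ with $O(t(l,\epsilon))$ filtering layers such that*
$$|\hat f(X,A)-f_w(X,A)|_2\le\epsilon\Lambda\qquad\text{for all inputs }(X,A).$$

The filters are of personalized PageRank type and depend only on $l$ and $\epsilon$. It is natural to hope that a bounded number of layers suffices for fixed $\epsilon$. This is false.

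**Theorem 3.4** (GCN Compression Lower Bound). *There is $c>0$ such that the following holds for all large $l$. There are an $l$-layer GCN with all $\|W_k\|_2\le1$, unit-norm features $X$, and two regular graphs $A_0,A_1$ on the same nodes, such that:*

1. *$|f_w(X,A_y)-e_y|_2\le1/5$ for $y=0,1$, where $e_0,e_1$ is the standard basis of $\mathbb R^2$;*
2. *every spectral GNN with at most $c\sqrt{\log l}/(\log\log l)^{3/2}$ filtering layers computes identical node states on the two inputs.*

Such a spectral GNN errs by more than $1/2$ on one of the inputs. Hence, **for every fixed $\epsilon\le1/2$, the optimal number of filtering layers is $(\log l)^{1/2+o(1)}$.**

The construction hides the label at the end of a chain of $J$ secrets. One filtering layer uncovers at most one secret. The GCN uncovers each secret while losing only an $O(1/J)$ fraction of its amplitude, by using about $J$ time scales of the random walk. It has about $\log l$ time scales available.

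### 3.2 Receptive Fields of GCNs and MPGNNs

Call a predictor *$r$-local* if it is the mean, over nodes $v$, of a fixed function of the isomorphism type of the radius-$r$ ball around $v$, features included.

**Theorem 3.5** (Effective Radius). *Every $l$-layer GCN or MPGNN is within $\epsilon\Lambda$, on all inputs, of an $r$-local predictor with $r=O(\sqrt{l\log(2/\epsilon)})$. For $\epsilon\le1/25$, some GCNs require $r=\Omega(\sqrt l)$.*

The relevant part of the computation tree thus has $d^{O(\sqrt l)}$ nodes at fixed $\epsilon$. This holds even on expanders, where a random walk moves away from its start at linear speed.

### 3.3 PAC-Bayes Bounds from Sampled Nodes

A *query* returns either a uniformly random node or a uniformly random neighbor of a node already seen. It reveals that node's identity, degree and features.

**Theorem 3.6** (GCN Query Complexity). *The output of an $l$-layer GCN can be estimated on every input, with root mean square error at most $\epsilon\Lambda$, using an expected $l\cdot t^{O(t)}$ queries, where $t=t(l,\epsilon)$. The queries do not depend on the weights. For $\epsilon\le1/25$, every algorithm needs an expected $\Omega(l)$ queries in the worst case.*

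For fixed $\epsilon$ the upper bound is $l\exp(O(\sqrt{\log l}\log\log l))=l^{1+o(1)}$.

The estimate is accurate for each fixed $w$, whereas a learner chooses $w$ after seeing the sampled nodes. PAC-Bayes analysis closes this gap. Fix an architecture whose dimensions, including input and output, are at most $h$. Let $\mathcal W$ be the set of weights with all $\|W_k\|_2\le1$ and $\sum_k\|W_k\|_F^2\le F^2$.

**Theorem 3.7** (GCN Generalization Bound). *Fix $\gamma/B\in(0,1]$. There is a learner that makes an expected $l^{1+o(1)}\log(Km)$ queries to each of $m\ge2$ i.i.d. training graphs and returns $\hat w\in\mathcal W$ with the following guarantee. For every distribution $\mathcal D$, with probability at least $1-\delta$,*
$$L_{\mathcal D,0}(f_{\hat w})\le\inf_{w\in\mathcal W}L_{\mathcal D,\gamma}(f_w)+O\left(\sqrt{\frac{B^2l^2h\log(lh)F^2/\gamma^2+\log(m/\delta)}{m}}\right).$$

The error term is the MLP bound of Neyshabur et al. (2018). The total number of nodes needed for learning is therefore polynomial in the depth and independent of the graphs.

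### 3.4 Comparison with Other Bounds

The table compares the guarantees for GCNs at a fixed small $\epsilon$.

| Resource | Best earlier bound known to us | Upper bound here | Lower bound here |
|---|---|---|---|
| Filtering layers | $l-1$ | $O(\sqrt{\log l})$ | $(\log l)^{1/2-o(1)}$ |
| Radius | $l-1$ | $O(\sqrt l)$ | $\Omega(\sqrt l)$ |
| Queries per graph | $\exp(O(l))$ | $l^{1+o(1)}$ | $\Omega(l)$ |

**Depth.** Over-smoothing results (Oono & Suzuki, 2020; Cai & Wang, 2020) describe deep GCNs through a spectral gap, which we do not assume. We use Cai and Wang's observation that ReLU layers contract the Dirichlet energy. Chen, Chen & Bruna (2021) separate GNNs from models with one filtering stage. Theorem 3.4 gives a separation from a growing number of stages at constant normalized margin.

**Radius.** For linear networks, the $\sqrt l$ bound follows from Chebyshev approximation of $x^l$ (Newman & Rivlin, 1976; Carne, 1985). Bianchi (2026) discusses the $\sqrt l$ range of diffusion in GNNs. Theorem 3.5 allows a nonlinearity at every step.

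**Sampling and generalization.** Sato et al. (2022) show that neighbor sampling (Hamilton et al., 2017) estimates one node embedding with about $\epsilon^{-2l}$ queries, assuming bounded degree ratios in the case of GCNs. The multilevel estimator of Syed & Wang (2023) improves the dependence on $\epsilon$ for nested expectations, but remains exponential in depth. Degree-free generalization from fully observed graphs is due to Ju et al. (2023). The new part of Theorem 3.7 is the number of nodes observed.

**Techniques.** Lemma 3.1 is inspired by energy estimates for gradient flows and their Trotter products (Nochetto et al., 2000; Clément & Maas, 2011). Lemma 3.2 applies Peaceman–Rachford splitting (Lions & Mercier, 1979) to the whole forward pass. Writing a walk as alternating projections on edges follows Szegedy (2004). The lower bound adapts interaction-free measurement (Elitzur & Vaidman, 1993; Kwiat et al., 1995) and the hidden shift of Simon (1997). No results from quantum computing are used.

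## 4 Discussion

At the scale used by spectrally normalized margin bounds, a deep GCN needs to consult its graph only about $\sqrt{\log l}$ times. This settles the exponent for filtering depth, and the accompanying results settle it for radius and queries.

The results have limitations.

- Errors are relative to $\Lambda$, and trained networks often have margins far below $\Lambda$. Theorem 3.3 reduces the depth only when $\epsilon$ is well above $l^{-1/2}$.
- The row maps of the compressed network are still deep MLPs.
- The guarantees average over nodes, so they need not hold at a prescribed node.
- Lemma 3.1 does not cover skip connections, attention or directed graphs.
- The lower bound uses very large widths and degrees.
- The learner of Theorem 3.7 is not claimed to be computationally efficient.

Three questions remain open. (1) Can the dependence on $1/\epsilon$ in Theorem 3.3 be made polylogarithmic? (2) What is the correct power of $\log\log l$? (3) Does a bounded number of filtering layers suffice at bounded width?

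## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- F. M. Bianchi. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.
- C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math., 1985.
- L. Chen, Z. Chen, J. Bruna. On graph neural networks versus graph-augmented MLPs. ICLR, 2021.
- P. Clément, J. Maas. A Trotter product formula for gradient flows in metric spaces. J. Evol. Equ., 2011.
- M. Defferrard, X. Bresson, P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. NIPS, 2016.
- A. Elitzur, L. Vaidman. Quantum mechanical interaction-free measurements. Found. Phys., 1993.
- V. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. ICML, 2020.
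- J. Gasteiger, A. Bojchevski, S. Günnemann. Predict then propagate. ICLR, 2019.
- W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NIPS, 2017.
- H. Ju, D. Li, A. Sharma, H. R. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. AISTATS, 2023.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. Interaction-free measurement. Phys. Rev. Lett., 1995.
- R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. ICLR, 2021.
- R. Liao, Z. Zhao, R. Urtasun, R. Zemel. LanczosNet: Multi-scale deep graph convolutional networks. ICLR, 2019.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
- D. McAllester. Simplified PAC-Bayesian margin bounds. COLT, 2003.
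- D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Math., 1976.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- R. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math., 2000.
- K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
- R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. ACM TKDD, 2022.
- D. Simon. On the power of quantum computation. SIAM J. Comput., 1997.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS, 2004.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
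- F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.

## A Appendix

### A.1 GCN Perturbation Results

*Proof of Lemma 3.1.* Write $\bar Y_v=Y_v/\sqrt{D_v}$, and define
$$\mathcal E(Y)=\|Y\|^2-\|\tilde LY\|^2=\frac1{2n}\sum_{u,v}D_uP^2[u,v]\,|\bar Y_u-\bar Y_v|_2^2,$$
$$\mathcal Q(Y,Z)=\|Y\|^2+\|Z\|^2-2\langle\tilde LY,Z\rangle=\frac1n\sum_{u,v}\tilde A[u,v]\,|\bar Y_u-\bar Z_v|_2^2 .$$
Call a row map *admissible* if it is 1-Lipschitz and positively homogeneous. The identity and all $\psi_k$ are admissible. By the sums on the right, an admissible $\psi$ satisfies $\mathcal E(\psi Y)\le\mathcal E(Y)$ and $\mathcal Q(\psi Y,\psi Z)\le\mathcal Q(Y,Z)$. By the spectral theorem, $\mathcal E(\tilde LY)\le\mathcal E(Y)$. Expanding squares gives
$$\|\tilde LY-Z\|^2=\mathcal Q(Y,Z)-\mathcal E(Y),\qquad\mathcal Q(\tilde LY,Z)=\|\tilde L(Y-Z)\|^2+\mathcal E(Z).$$

**A GCN against its MLP.** Let $\psi,\psi'$ be admissible, and put $Y'=\psi'\tilde L\psi\tilde LY$. Then
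$$\begin{aligned}\|Y'-\psi'\psi Z\|^2&\le\|\tilde L\psi\tilde LY-\psi Z\|^2=\mathcal Q(\psi\tilde LY,\psi Z)-\mathcal E(\psi\tilde LY)\\&\le\mathcal Q(\tilde LY,Z)-\mathcal E(Y')\le\|Y-Z\|^2+\mathcal E(Z)-\mathcal E(Y').\end{aligned}$$
Let $\mathsf G$ consist of an even number $s$ of layers with admissible maps. Let $\mathsf M$ consist of the same maps without propagation. The energy is nonincreasing along both, so iterating the last inequality gives
$$\|\mathsf GY-\mathsf MZ\|^2\le\|Y-Z\|^2+\tfrac s2\big(\mathcal E(Z)-\mathcal E(\mathsf GY)\big).\tag{2}$$

**One block.** Let $\mathcal E_k=\mathcal E(H_k)$. Consider a block from $k$ to $k+s$, and put $U=\tilde L^s\hat H_k$. Apply (2) with identity maps to $(Y,Z)=(\hat H_k,H_k)$, and with the true maps to $(Y,Z)=(H_k,U)$:
$$\|U-H_k\|^2\le\|\hat H_k-H_k\|^2+\tfrac s2\big(\mathcal E_k-\mathcal E(U)\big),$$
$$\|H_{k+s}-\hat H_{k+s}\|^2\le\|H_k-U\|^2+\tfrac s2\big(\mathcal E(U)-\mathcal E_{k+s}\big).$$
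On adding, $\mathcal E(U)$ cancels. The squared error therefore grows by at most $\frac s2(\mathcal E_k-\mathcal E_{k+s})$.

**All blocks.** The sequence $\mathcal E_k$ is nonincreasing, and $s_i/2\le\epsilon^2k_{i-1}$. Hence
$$\|\hat H_{l-1}-H_{l-1}\|^2\le\epsilon^2\sum_{k=0}^{l-2}(k+1)(\mathcal E_k-\mathcal E_{k+1})\le\epsilon^2\sum_{k=0}^{l-2}\mathcal E_k\le\epsilon^2B^2 .$$
The last step uses $\mathcal E_k\le\|H_k\|^2-\|H_{k+1}\|^2$. ∎

### A.2 Compression Results

*Proof of Lemma 3.2.* Note that $q\ge2$. Set $\theta^2=1-q^{-2}$ and $\kappa^2=(q-1)/(q+1)$. Then $\theta^{-N}\le e^{N/q^2}\le e^\ell$ and $\kappa\le e^{-1/q}$.

**The row map.** For a stack $z=(z_1,\dots,z_N)$, with $\|z\|^2=\sum_k\|z_k\|^2$, define
$$\Phi(z)_1=\theta Y_0,\qquad\Phi(z)_{k+1}=\theta^{k+1}\Psi_k(\theta^{-k}z_k).$$
Given a stack $u$, the equation $(q+1)z-q\Phi(z)=u$ has a unique solution, obtained row by row through forward substitution in $k$. With $y=\Phi(z)$, put
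$$\mathcal R(u)=qy-(q-1)z=2z-u .$$
Let $\Delta$ denote the difference between two such computations, possibly with different $Y_0$. Expanding squares gives
$$\|\Delta\mathcal R\|^2-\kappa^2\|\Delta u\|^2=\frac{2q^2}{q+1}\big(\|\Delta y\|^2-\theta^2\|\Delta z\|^2\big).$$
Also $\|\Delta y\|^2\le\theta^2(\|\Delta z\|^2-\|\Delta z_N\|^2+\|\Delta Y_0\|^2)$. Therefore
$$\|\Delta\mathcal R\|^2+2(q-1)\|\Delta z_N\|^2\le\kappa^2\|\Delta u\|^2+2(q-1)\|\Delta Y_0\|^2 .\tag{3}$$
The same inequality holds in each row separately.

**The fixed point.** Let $S$ and $V$ act on stacks through the $S_k$ and $V_k$. Then $V=S(qI-(q-1)S)^{-1}$ and $0\preceq V\preceq I$, so $\|2V-I\|_2\le1$. Put
$$Z_k=S_kY_{k-1},\qquad z_k^*=\theta^kZ_k,\qquad y_k^*=\theta^kY_{k-1},\qquad u^*=(q+1)z^*-qy^* .$$
We have $y^*=\Phi(z^*)$ and $z^*=Sy^*$. Thus $V\mathcal R(u^*)=z^*$, and so $(2V-I)\mathcal R(u^*)=u^*$.

To bound $u^*$, let $r_k=\sum_{j>k}\|\Psi_j(0)\|$. Then
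$$\|Y_k\|+r_k\le\|Z_k\|+r_{k-1}\le\|Y_{k-1}\|+r_{k-1}\le R .$$
In particular $\|z^*\|\le qR$. Since $(1-s)^2\le1-s^2$ on $[0,1]$,
$$\|Y_{k-1}-Z_k\|^2\le\|Y_{k-1}\|^2-\|Z_k\|^2\le(\|Y_{k-1}\|+r_{k-1})^2-(\|Y_k\|+r_k)^2 .$$
Summing over $k$ gives $\|y^*-z^*\|\le R$. Hence $\|u^*\|\le2qR$.

**The iteration.** Set $u^0=0$ and $u^{i+1}=(2V-I)\mathcal R(u^i)$. Let $z^i$ be the stack computed from $u^i$. By (3) with $\Delta Y_0=0$, and since $2(q-1)\ge q$,
$$\|u^{i+1}-u^*\|^2+q\|z_N^i-z_N^*\|^2\le\kappa^2\|u^i-u^*\|^2 .$$
Take $i_0=\lceil2q\ell\rceil$, and let $\bar z$ be the mean of $z_N^i$ over $i_0\le i<i_0+q$. By convexity and telescoping,
$$\|\bar z-z_N^*\|\le\kappa^{i_0}\|u^*\|/q\le2Re^{-2\ell}.$$
So $\Psi_N(\theta^{-N}\bar z)$ is within $2Re^{-\ell}=\epsilon R$ of $Y_N$. The number of rounds is less than $\tau:=i_0+q=O(\sqrt{N\ell}+\ell)$. ∎

*Proof of Theorem 3.3.* Normalize the weights, and run the first $k_0$ layers exactly. Apply Lemma 3.2 to the $N$ stages in (1). The matrices $S_i=\tilde L^{s_i}$ are positive semidefinite because $s_i$ is even, and $R\le B$. Each $2V_i-I$ is a function of $\tilde L$, and stored signals use the filter $I$. We obtain a spectral GNN with at most $k_0+\tau=O(t(l,\epsilon))$ filtering layers. The readout is 1-Lipschitz, so the error is at most $2\epsilon\Lambda$. Replace $\epsilon$ by $\epsilon/2$. ∎

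*Remark.* For use in A.5, store the state of the iteration as
$$\big(\sqrt{2q\tau}\,Y_0,\ u^i,\ z_N^0,\dots,z_N^{i-1}\big).$$
By (3), each of its $\tau$ row maps is then $\sqrt{1+1/\tau}$-Lipschitz. Entering this representation costs a factor $\sqrt{2q\tau}$, and leaving it costs at most $2/\epsilon$. So, for normalized weights, the row maps of $\hat f$ have Lipschitz bounds whose product $\Gamma\ge1$ is $O(\tau/\epsilon)$. All these maps fix $0$.

### A.3 Lower Bound Results

In this section, a *layer* is a map $a\mapsto\mathrm{ReLU}(aW)$ with $\|W\|_2\le1$. Layers can run in parallel on disjoint sets of coordinates. A linear contraction whose outputs are nonnegative on the relevant inputs is implemented by one layer.

**Lemma A.1** (Merging). *For every finite set $\mathcal I$ and every $r\ge2$, there is a network $\mathbb R^{\mathcal I}\to\mathbb R$ of $r$ layers that maps every basis vector to $\cos^r(\pi/2r)$.*

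*Proof.* Let $\eta=\pi/(2r)$. For $1\le i<r$, take independent events $E_s$, $s\in\mathcal I$, of probability $\sin^2(i\eta)$ in a finite probability space. Identify its $L^2$ space with a Euclidean space by rescaling coordinates, which commutes with ReLU. Define the unit vectors
$$a_s^i=\frac{\mathbf 1_{E_s}}{\sin(i\eta)},\qquad b_s^i=\cos\eta\;a_s^i-\sin\eta\,\frac{1-\mathbf 1_{E_s}}{\cos(i\eta)},$$
and put $a_s^0=e_s$. The mean of $b_s^i$ is $\sin((i-1)\eta)$. By independence, for $s\ne s'$,
$$\langle b_s^i,b_{s'}^i\rangle=\sin^2((i-1)\eta)=\langle a_s^{i-1},a_{s'}^{i-1}\rangle .$$
So a partial isometry maps each $a_s^{i-1}$ to $b_s^i$. Moreover $\mathrm{ReLU}(b_s^i)=\cos\eta\;a_s^i$. This gives $r-1$ layers. The last layer takes the mean, which maps $a_s^{r-1}$ to $\sin((r-1)\eta)=\cos\eta$. ∎

*Proof of Theorem 3.4.* Fix $J\ge2$, and set
$$b=\lceil\log_2(20J)\rceil,\qquad T=360bJ,\qquad N=JbT .$$

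**Step 1: nested averages.** Define binary vector spaces $\Sigma_J=\mathbb F_2$ and $\Sigma_{j-1}=\Sigma_j^{bT}$. Let $\Omega=\Sigma_0\times\cdots\times\Sigma_{J-1}$. For $\omega\in\Omega$ and a label $y$, put $\omega_J=y$.

For $1\le j\le J$, write $\omega_{j-1}=(r_1,\dots,r_{bT})$ with $r_i\in\Sigma_j$. For $1\le t\le bT$, let $\Pi_{j,t}$ average a function on $\Omega$ over the following random move:

- resample $\omega_0,\dots,\omega_{j-2}$ uniformly;
- add $\omega_j$ to each of $r_1,\dots,r_t$, independently with probability $1/2$.

Each operator averages over the classes of a partition, and the partitions become coarser in lexicographic order. List the operators in this order as $\Pi_1,\dots,\Pi_N$, and put $\Pi_0=I$. They are nested orthogonal projections.

**Step 2: the graphs.** For an integer $M\ge2$ chosen in Step 5, let $p_k=M^{-2k}$ for $0\le k\le N$, and $p_{N+1}=0$. Define
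$$P_y=\sum_{k=0}^N(p_k-p_{k+1})\Pi_k .$$
This matrix is symmetric, stochastic and rational, with positive diagonal. It equals $1-p_k$ on the range of $\Pi_{k-1}-\Pi_k$, and $1$ on the range of $\Pi_N$.

Choose $d$ so that $dP_0$ and $dP_1$ are integral. For $1\le i\le d$, choose a set $C_i=-C_i\subseteq\mathbb Z_{2d}$ of size $i$ that contains $0$. Let $C_0=\emptyset$. On the node set $\Omega\times\mathbb Z_{2d}$, put
$$\tilde A_y[(\omega,a),(\omega',a')]=1\iff a-a'\in C_{dP_y[\omega,\omega']} .$$
This is a symmetric binary matrix with unit diagonal and row sums $d$, so it defines a simple regular graph. On signals that depend only on $\omega$, the matrix $\tilde L$ acts as $P_y$. The feature of node $(\omega,a)$ is $e_{\omega_0}$.

**Step 3: shallow networks fail.** Every filter acts on such signals as
$$\sum_{k=1}^N\chi(1-p_k)(\Pi_{k-1}-\Pi_k)+\chi(1)\Pi_N ,$$
with coefficients that do not depend on $y$. We claim that, for $i\le J-1$, the state $Y^{(i)}$ is a function of $(\omega_0,\dots,\omega_i)$, and is the same function for both labels.

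This is clear for $i=0$. Assume it for some $i\le J-2$. If $j\le i+1$, then $\Pi_{j,t}Y^{(i)}$ depends only on $(\omega_0,\dots,\omega_{i+1})$ and does not involve $y$. If $j\ge i+2$, it equals the global mean of $Y^{(i)}$. The claim follows. So networks with fewer than $J$ filtering layers compute identical states on the two graphs.

**Step 4: an ideal circuit.** We build a circuit from layers and the operators $\Pi_1,\dots,\Pi_N$, each used once and in order. Its $j$-th part maps the signal $e_{\omega_{j-1}}$ to $c_1e_{\omega_j}$, where $c_1\ge1-1/(10J)$. All merges use Lemma A.1 with $r=T^2$, and so have a common factor $c_0\ge1-2/T^2$.

*(a) Hashing.* Let $\mathcal A=\Sigma_j^b$. Apply the isometry
$$e_{\omega_{j-1}}\mapsto|\mathcal A|^{-1/2}\sum_{a\in\mathcal A}e_a\otimes e_{\omega_{j-1}} .$$
In block $a=(a_1,\dots,a_b)$, define the bits $x_t=\langle a_{\lceil t/T\rceil},r_t\rangle\in\mathbb F_2$. Merge the coordinates that give the same bit string. Up to a common factor, block $a$ now holds $e_{(x_1,\dots,x_{bT})}$.

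*(b) Reading bits.* For $i=1,\dots,b$ in turn, and in all blocks in parallel, we read the hidden bit $\zeta=\langle a_i,\omega_j\rangle$. This uses the $T$ indices $t$ with $\lceil t/T\rceil=i$. Attach a two-dimensional register $(\alpha,\beta)=(1,0)$. Before step $t$, the block holds a multiple of
$$e_\xi\otimes e_{x_t}\otimes(\alpha,\beta).$$
Here $\xi$ lists the hidden bits already read and the bits $x_{t+1},\dots,x_{bT}$, while $(\alpha,\beta)$ depends only on $\zeta$. Step $t$ consists of four operations, with merges performed separately for each value of $\xi$.

1. Rotate $(\alpha,\beta)$ counterclockwise by $\eta=\pi/(2T)$.
2. Merge the two values of $x_t$ in the $\alpha$ component, and multiply the $\beta$ component by $c_0$.
3. Apply $\Pi_{j,t}$.
4. Merge the two values of $x_t$ in the $\beta$ component, and multiply the $\alpha$ component by $c_0$.

The move in operation 3 preserves $\xi$ and $\zeta$. If $\zeta=0$, it also preserves $x_t$. If $\zeta=1$, it replaces $e_{x_t}$ in the $\beta$ component by $(e_0+e_1)/2$. The merging network is 1-Lipschitz and fixes $0$, so it sends this vector to a number $\mu\in[0,1/\sqrt2]$. Apart from a factor $c_0^2$, a step therefore rotates the register and then, if $\zeta=1$, multiplies $\beta$ by $\mu/c_0\le4/5$. The register's angle stays in $[0,\pi/2]$, so all states are nonnegative.

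If $\zeta=0$, the register ends at $(0,1)$. If $\zeta=1$, the inequality $\beta_{\rm new}\le\frac45(\beta+\eta)$ keeps $\beta\le4\eta$. Then $\alpha$ decreases by at most $\frac92\eta^2$ per step, and the register ends within
$$\sqrt{(\tfrac92T\eta^2)^2+(4\eta)^2}\le13/T$$
of $(1,0)$. The matrix of the two outcomes thus has least singular value at least $1-13/T$. So a linear contraction maps the outcome to exactly $(1-13/T)e_\zeta$, for both values of $\zeta$.

*(c) Decoding.* The state is now $c_0^{1+2bT}(1-13/T)^b\,v_{\omega_j}$, where
$$v_s=|\mathcal A|^{-1/2}\sum_ae_a\otimes e_{(\langle a_1,s\rangle,\dots,\langle a_b,s\rangle)} .$$
These are unit vectors with $\langle v_s,v_{s'}\rangle=2^{-b}$ for $s\ne s'$. Their Gram matrix dominates $(1-2^{-b})I$. Hence $v_s\mapsto\sqrt{1-2^{-b}}\,e_s$ extends to a linear contraction. The total factor satisfies
$$c_1\ge1-\frac{18b}T-2^{-b}\ge1-\frac1{10J}.$$
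By homogeneity, the $J$ parts together map $X$ to the constant signal $c_1^Je_y$, with $0.9\le c_1^J\le1$.

**Step 5: from the circuit to a GCN.** The circuit has $n_0=O(NT^2)$ layers and projections. Set $M=10n_0$. Insert $\tilde L$ before each layer, and replace $\Pi_k$ by $M^{2k+1}$ GCN layers with identity weights. All these operations are 1-Lipschitz. The final error is therefore at most the sum of the errors they make on the ideal states, which are nonnegative and have norm at most $1$.

An inserted $\tilde L$ costs at most $\|P_y-I\|_2\le1/M$. The ideal state entering $\Pi_k$ lies in the range of $\Pi_{k-1}$, because row maps preserve constancy on classes. On this range, $P_y^{M^{2k+1}}-\Pi_k$ has norm at most
$$\max\big\{(1-p_k)^{M^{2k+1}},\ M^{2k+1}p_{k+1}\big\}\le1/M .$$
The total error is at most $1/10$. With identity readout weights, the output is within $1/5$ of $e_y$.

The depth is at most $M^{2N+2}=\exp(O(J^2\log^3J))$. Take the largest $J$ for which this is at most $l$. Pad the end with identity layers, which preserve the mean on regular graphs. Since $J=\Omega(\sqrt{\log l}/(\log\log l)^{3/2})$, the theorem follows. ∎

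### A.4 Receptive Field Results

*Proof of Theorem 3.5.* **Upper bound.** Give node $v$ a set of $n_v$ ports, one for each incident edge and the rest unused. Take $n_v=D_v$ for GCNs and $n_v=d$ for MPGNNs. Port signals also carry the norm $\|\cdot\|_F/\sqrt n$. Define three operators:

- $\mathsf F$ exchanges the two ports of each edge and fixes unused ports;
- $\iota$ copies $Y_v/\sqrt{n_v}$ to every port of $v$, and is an isometry;
- $E$ is the identity for GCNs, and zeroes the unused ports for MPGNNs.

Then $\iota^\top\mathsf FE\iota$ equals $\tilde L$ for GCNs and $A/d$ for MPGNNs. Both models can be written as
$$G_k=\Psi_k(\iota^\top\mathsf FE\iota\,G_{k-1})$$
with 1-Lipschitz row maps that may depend on the node.

For a normalized GCN, take $G_k=H_k$. For an MPGNN we may assume $\mathcal C>0$. Take $G_k=(d\mathcal C)^{-k}g(H_k)/C_g$ for $k<l-1$, and $G_{l-1}=(d\mathcal C)^{1-l}H_{l-1}$. In this case $G_0=0$ and $\|\Psi_k(0)\|\le(d\mathcal C)^{-k}C_\phi B\|W_1\|_2$. In both cases, an error of $\epsilon(\|G_0\|+\sum_k\|\Psi_k(0)\|)$ in $G_{l-1}$ gives an output error of at most $\epsilon\Lambda$.

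Put $Y_k=\mathsf F^kE\iota G_k$, omitting $E$ when $k=l-1$. Let $S_k=\mathsf F^k\iota\iota^\top\mathsf F^k$, which is an orthogonal projection. Then
$$S_kY_{k-1}=\mathsf F^k\iota\,(\iota^\top\mathsf FE\iota\,G_{k-1}).$$
Each row of $Y_k$ is obtained from the same row of $S_kY_{k-1}$ by either the zero map or $a\mapsto n_v^{-1/2}\Psi_{k,v}(\sqrt{n_v}\,a)$, for the appropriate node $v$. So Lemma 3.2 applies, with $N=l-1$ and $V_k=S_k$.

Each round moves information a bounded distance and is invariant under relabeling. Applying the contraction $\iota^\top\mathsf F^{l-1}$ returns a node signal. The radius is $O(\sqrt{l\ell}+\ell)$. If $\ell>l$, use the original network instead.

**Lower bound.** Give each node a color $x_v=\pm1$, encoded as the feature $(1,0)$ or $(0,1)$. Take identity weights, except for $W_{l-1}=(1,-1)^\top/\sqrt2$. Then $\Lambda=1$ and
$$f_w=\frac1{\sqrt2\,n}\sum_v\mathrm{ReLU}\big((\tilde L^{l-1}x)_v\big).\tag{4}$$
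Let $r\ge1$ and $a=2r+1$. The first graph has a $4a$-cycle colored in alternating runs of length $a$, and one monochromatic $2a$-cycle of each color. The second has two $4a$-cycles colored in alternating runs of length $2a$.

Both graphs have $4a$ nodes of each color and four color boundaries, and a radius-$r$ ball contains at most one boundary. So they have the same multiset of balls. On the first graph, $f_w\ge1/(4\sqrt2)$. On the second, $x$ has mean zero on each cycle, so
$$f_w\le\frac1{\sqrt2}\Big(1-\frac2{3a^2}\Big)^{l-1}\le\frac1{8\sqrt2}\qquad\text{if }l>4a^2 .$$
In that case every $r$-local predictor errs by at least $1/(16\sqrt2)>1/25$. ∎

### A.5 Sampling Results

*Proof of Theorem 3.6.* **Upper bound.** Normalize the weights and use the network of A.2, which has $t'=O(t)$ filtering layers. By the remark there, we can rescale its states so that all row maps are 1-Lipschitz and fix $0$, and multiply the output by $\Gamma$. All exact states then have norm at most $B$.

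Each layer has at most $\max(N,1)$ blocks whose filter is not $I$. Every filter has the form
$$\alpha D^{1/2}\bar PD^{-1/2}+\beta I,\qquad(\alpha,\beta)\in\{(0,1),(1,0),(2,-1)\},$$
and has norm at most $1$. Here $\bar P$ is a mixture of powers of $P$, sampled by a walk of expected length at most $ql$.

Suppose that a randomized procedure estimates the rows of a layer's input $Y$, with $\mathbb E\|\hat Y-Y\|^2\le e_i^2$. For each block, estimate row $v$ of the filtered signal by
$$\beta\hat Y_v+\frac\alpha M\sum_{a=1}^M\sqrt{D_v/D_{u_a}}\;\hat Y_{u_a},\qquad u_a\sim\bar P[v,\cdot],$$
using independent walks and independent runs of the procedure.

The new bias is the filter applied to the old bias, so its norm does not increase. The variance of the first term is at most the old variance. Reversibility gives $\sum_v\bar P[v,u]D_v/D_u=1$, so the second term has total variance at most $4\mathbb E\|\hat Y\|^2/M$. After applying the row map, we may therefore take
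$$e_{i+1}^2=e_i^2+4(B+e_i)^2/M,\qquad e_0=0 .$$
For $M\ge16t'$, induction gives $e_{t'}^2\le16t'B^2/M$. Averaging independent runs at $M$ uniform nodes gives mean square error at most $20t'B^2/M$.

Choose $M=\lceil20t'\Gamma^2/\epsilon^2\rceil$. The sampling error is then at most $\epsilon\Lambda$, and a constant rescaling of $\epsilon$ absorbs the compression error. The quantities $M,N,q$ are polynomial in $t$. So the recursion uses $t^{O(t)}$ walks, whose law does not depend on the weights.

**Lower bound.** Use the network (4). The first graph consists of two oppositely colored cliques with $2l$ nodes each. For the second, delete a perfect matching inside each clique and add a perfect matching between the cliques. The outputs are $1/(2\sqrt2)$ and $(1-1/l)^{l-1}/(2\sqrt2)$, which differ by at least $1/(4\sqrt2)$.

The answers to a query can be coupled so that they differ with probability at most $1/(2l-1)$. If an algorithm makes at most $l-1$ queries in expectation, its two runs agree with probability at least $1/2$. Its two mean square errors then sum to at least $1/128$. So one root mean square error is at least $1/16>1/25$. ∎

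### A.6 PAC-Bayes Results

*Proof of Theorem 3.7.* For each training graph, draw $O(\log(Km))$ independent copies of the queries in Theorem 3.6, with $\epsilon=\gamma/(16eB)$. Let $\hat f_{w'}$ be the coordinatewise median of the resulting estimates. By Chebyshev's and Hoeffding's inequalities, for every input and every fixed $w'$ with $\prod_k\|W_k'\|_2\le e$,
$$\mathbb P\big(|\hat f_{w'}-f_{w'}|_\infty>\gamma/8\big)\le1/m.\tag{5}$$
The labeled query transcripts are i.i.d., and their law does not depend on $w'$.

**The posterior.** Let $r=\gamma/(8eBl)$ and $\sigma=r/\sqrt{2h\log(4lh)}$. Take the prior $P_0=\mathcal N(0,\sigma^2I)$. Let $u=(U_1,\dots,U_l)$ have law $P_0$ conditioned on $\|U_k\|_2\le r$ for all $k$. The Gaussian tail bound $\mathbb P(\|U_k\|_2\ge r)\le2he^{-r^2/(2h\sigma^2)}$ (Tropp, 2012) shows that this event has probability at least $1/2$. By symmetry $\mathbb Eu=0$, so the law $Q_w$ of $w+u$ satisfies
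$$D_{\rm KL}(Q_w\|P_0)\le\frac{F^2}{2\sigma^2}+\log2\qquad(w\in\mathcal W).$$
Since $\|\tilde L\|_2\le1$, the change $\Delta_k$ in the node states obeys $\|\Delta_k\|\le(1+r)\|\Delta_{k-1}\|+rB$, and likewise at the readout. Hence
$$|f_{w+u}-f_w|_2\le B\big((1+r)^l-1\big)\le eBlr=\gamma/8.\tag{6}$$
Moreover $\prod_k\|W_k+U_k\|_2\le e$, so (5) applies to $w+u$.

**The learner.** Give $w'$ loss $1$ on a labeled transcript if $\hat f_{w'}$ has margin at most $\gamma/2$, and loss $0$ otherwise. Let $\hat L_S(w)$ and $\hat L_{\mathcal D}(w)$ be the empirical and expected losses, averaged over $Q_w$. By (5) and (6), for all $w\in\mathcal W$,
$$L_{\mathcal D,0}(f_w)-\frac1m\le\hat L_{\mathcal D}(w)\le L_{\mathcal D,\gamma}(f_w)+\frac1m .$$
Apply Theorem 2.1 to this loss and to its complement. With probability at least $1-\delta$, for all $w\in\mathcal W$,
$$|\hat L_{\mathcal D}(w)-\hat L_S(w)|\le\Delta:=\sqrt{\frac{F^2/(2\sigma^2)+\log(8m/\delta)}{2(m-1)}} .$$
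Let $\hat w$ minimize $\hat L_S$ over $\mathcal W$ to within $1/m$. This uses only the transcripts. Chaining the inequalities gives
$$L_{\mathcal D,0}(f_{\hat w})\le\inf_{w\in\mathcal W}L_{\mathcal D,\gamma}(f_w)+2\Delta+\frac3m .$$
Substituting the value of $\sigma$ proves the theorem. ∎
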